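\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bg}{\bm{\gamma}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}

\title{Exact null regions in a partially functional interaction model:\\ optimal quantile estimation and the price of the hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a partially functional model with interactions, a locally sparse estimator should be accurate, should vanish wherever the true effects vanish, and should respect the hierarchy between the main effect and the interactions. We study when these three goals are compatible in quantile regression. The coefficient functions have smoothness $r$, and the design has degree of ill-posedness $a\ge0$, with $r+a>1/2$. For nested null regions with finitely many components, an explicit estimator achieves all three goals. It has the minimax squared error rate $n^{-2r/(2r+2a+1)}$, with no logarithmic factor or signal strength condition, and its scalar part is asymptotically normal. If either assumption on the null regions is removed, no estimator can do the same. We then determine, up to constants, the minimax risk under a prescribed probability of a false nonzero, as a function of that probability and of the number and length of the null components. When the main effect can cross zero inside an active interaction region, enforcing the hierarchy has a polynomial cost. We find its exponent, which for simple crossings and $r\ge1$ turns the optimal risk into its square root.
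\end{abstract}

\section{Introduction}

Regression of a scalar on a curve is an inverse problem. The covariance operator of the curve is compact, and the accuracy with which a coefficient function can be estimated depends on how quickly its spectrum decays. This is well understood for both mean regression \cite{HH,CJ} and quantile regression \cite{Kato}.

For interpretation, one often wants an estimate that is exactly zero on the part of the domain where the curve has no effect. Such locally sparse estimators were developed in \cite{JWZ,ZWW,Lin}. Liang, Zhang and Ma \cite{LZM} extended them to a quantile model in which the curve interacts with scalar covariates. They also imposed a hierarchy: an interaction may be active only where the main effect is active. For H\"older smoothness $r>3/2$, their Theorem 1 asserts that a sparse group penalized criterion has a local minimizer with three properties. Its functional part has squared error $O_p(n^{-2r/(2r+1)})$, its scalar part is root-$n$ consistent, and it vanishes on the entire null regions with probability tending to one.

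Among later studies, Liu et al.\ \cite{Liu} smooth the quantile loss in a model without the hierarchy. For a local minimizer, they obtain normal limits and exact zeros at each fixed point outside the support. Hu and Cao \cite{HC} give error bounds for many quantile levels at once, and Zhu et al.\ \cite{Zhu} study Bayesian region selection. We know of no result in this literature that identifies the best accuracy compatible with exact zeros and the hierarchy.

There are two reasons to revisit the theorem of \cite{LZM}. Its design condition requires bounded curves and a spline Gram matrix with all eigenvalues of order $M_n^{-1}$, where $M_n$ is the number of knots. These requirements are incompatible when $M_n\to\infty$ (Appendix I), so ill-posedness has to enter the statement. In addition, exact zeros can be costly. For sparse vectors, Song and Cheng \cite{SC} show that excluding false positives can force a logarithmic loss; see also \cite{LP}. For functions, the cost should depend on the shape of the null region, and with interactions it may also depend on the hierarchy.

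We make four contributions. First, we prove the conclusions of \cite{LZM}, with the rate adjusted for ill-posedness, for nested null regions with finitely many components. The estimator is explicit, and root-$n$ consistency is strengthened to a normal limit. In the well-posed case the smoothness requirement drops from $r>3/2$ to $r>1/2$, and for square-integrable curves any $r>0$ suffices. Second, we show that neither assumption on the null regions can be removed, for any estimator and even with the true coefficients held fixed. Third, we replace ``with probability tending to one'' by matching finite-sample upper and lower bounds, which extend to exponentially small error probabilities. Fourth, we determine the price of the hierarchy. Our estimator differs from the penalized one in \cite{LZM}, while our lower bounds apply to every estimator that meets the stated requirements.

Section 2 presents the model, the estimator and the theorems. Section 3 discusses their scope. All proofs are in the Appendix.

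\section{Methods}

\subsection{Data and model settings}

We observe $n$ independent copies of $(W,y)$, where $W=(X,\bm z)$, the curve $X$ is defined on $[0,1]$, and $\bm z\in\R^q$ with $q\ge1$ fixed. As in \cite{LZM},
\begin{equation}\label{model}
y=m_{\theta^*}(W)+\epsilon,\qquad
m_\theta(W)=\langle X,\beta_0\rangle+\sum_{k=1}^q z_k\langle X,\beta_k\rangle+\bm z^\top\bg ,
\end{equation}
where $\epsilon$ is independent of $W$ and has $\tau$th quantile zero. Here $\theta=(\bb,\bg)$, $\bb=(\beta_0,\dots,\beta_q)$ and $\langle X,g\rangle=\int_0^1Xg$. Our procedure uses only finitely many such scores, so $X$ may also be a generalized process such as white noise.

We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure, and put
\[
\|\bb\|_2^2=\int_0^1|\bb(t)|^2dt,\qquad \|\theta\|^2=\|\bb\|_2^2+|\bg|^2,\qquad \|\theta\|_P^2=E\,m_\theta(W)^2 .
\]
The loss of an estimator is $\|\hat\bb-\bb^*\|_2^2$. Estimators are jointly measurable in the data and $t$.

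The null region of $\beta_k^*$ is $\N_k=\{t:\beta_k^*(t)=0\}$. Its connected components are closed intervals or single points. We call $\bb$ \emph{hierarchical} if $\beta_1,\dots,\beta_q$ vanish almost everywhere on $\{\beta_0=0\}$. This is the hierarchy of \cite{LZM}, which disregards sets of measure zero. An estimator is hierarchical if all its realizations are. We call $\bb^*$ \emph{nested} if $\N_0\subset\N_k$ for all $k$. The two notions differ, for example, when the main effect changes sign at a point where an interaction is nonzero.

\subsection{Estimation}

Let $r$ and $L$ describe the smoothness of $\bb^*$, and let $a$ be the degree of ill-posedness (Conditions 2 and 3 below). Put $s=r+a$ and $d=\lceil s\rceil$. Partition $[0,1]$ into $M$ equal \emph{cells}, and call a union of consecutive cells a \emph{run}. Let $\Theta_M$ be the space of all $\theta$ whose functional parts are polynomials of degree at most $d$ on each cell. Fix a nonzero weight $w\ge0$ in $C_c^\infty(0,1)$. On each cell, let $\Pi_Mg$ be the weighted least squares polynomial fit to $g$ of degree at most $d$, with $w$ rescaled to that cell.

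The tuning parameters are a confidence exponent $\Lambda\ge1$, a target accuracy $\sigma\in(0,1]$ and a threshold $\lambda'\ge0$. With a large constant $C_*$, set
\[
u=\frac{\Lambda+2\log n}{n},\quad b=u^{1/4},\quad M_0=\lceil u^{-1/(2s+1)}\rceil,\quad M_1=M_0^2,\quad M=\lceil\sigma^{-1/r}\rceil,\quad \lambda=C_*\sigma .
\]
Split the sample into parts $\mathcal I_1,\mathcal I_2,\mathcal I_3$ whose sizes $n_1,n_2,n_3$ differ by at most one. With $\rho_\tau(x)=x(\tau-1\{x<0\})$, compute
\begin{gather}
\bar\theta\in\mathop{\rm argmin}_{\theta\in\Theta_{M_0}}\sum_{i\in\mathcal I_1}\rho_\tau(y_i-m_\theta(W_i)),\qquad
\hat f=\frac1n\vee\frac{\#\{i\in\mathcal I_2:0<y_i-m_{\bar\theta}(W_i)\le b\}}{n_2b},\label{pilot}\\
\theta^\dagger\in\mathop{\rm argmin}_{\theta\in\Theta_{M_1}}\sum_{i\in\mathcal I_3}(\tilde y_i-m_\theta(W_i))^2,\qquad
\tilde y_i=m_{\bar\theta}(W_i)+\frac{\tau-1\{y_i\le m_{\bar\theta}(W_i)\}}{\hat f},\label{ls}
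\end{gather}
and put $\tilde\bb=\Pi_M\bb^\dagger$. The estimate $\hat\bg$ is the average of $\bg^\dagger$ over the three cyclic rotations of the parts.

Display (\ref{ls}) is a one-step correction \cite{Bickel} in pseudo-response form \cite{Chen}, combined with sample splitting \cite{Schick}. We carry it out in a much larger space than that of the initial fit. This keeps the approximation error on active regions from leaking into null regions through the correlation of $X$. The local smoother $\Pi_M$ then removes the excess variance.

It remains to create the zeros. Let $v_0(t)=|\tilde\bb(t)|$ and $v_k(t)=|\tilde\beta_k(t)|$ for $k\ge1$, and define
\begin{equation}\label{mask}
\Z_k=\{t:v_k(t)\le\lambda'\}\ \cup\ \bigcup\Big\{B:\ B\text{ is a run and }\int_Bv_k^2\le\lambda^2|B|\Big\}.
\end{equation}
Set $\hat\beta_k=0$ on $\Z_k$. Elsewhere let $\hat\beta_k$ be $\tilde\beta_k$ truncated to $[-L,L]$, except that $\hat\beta_0(t)=L/n$ if $t\notin\Z_0$ and $\tilde\beta_0(t)=0$. Since $v_k\le v_0$, we have $\{\hat\beta_0=0\}=\Z_0\subset\Z_k$. The hierarchy therefore holds at every point and for every sample.

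The group norm $v_0$ plays the role of the group penalty in \cite{LZM}. The use of runs is related to block thresholding \cite{Cai} and interval-wise testing \cite{PV}. Its benefit here is that a whole null interval is removed as soon as a single test accepts.

\subsection{Computation}

Let $\mathcal E(x)=\sum_{k=0}^q\int_{\{v_k\le x\}}\tilde\beta_k^2$ be the energy removed by pointwise thresholding at level $x$. The algorithm has three steps.
\begin{enumerate}
\item[Step 1.] Solve the linear program in (\ref{pilot}) and the least squares problem (\ref{ls}), and form $\tilde\bb$.
\item[Step 2.] Either take $\lambda'=\lambda$ (the \emph{fixed rule}), or take $\lambda'=\hat\jmath\sigma$, where $\hat\jmath$ is the largest $j\in\{0,\dots,n\}$ with $\mathcal E(j\sigma)\le\lambda^2$ (the \emph{budget rule}).
\item[Step 3.] Form (\ref{mask}) by scanning the at most $M^2$ runs and solving polynomial inequalities of degree at most $2d$ on each cell.
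\end{enumerate}
No nonconvex criterion is minimized. The budget rule lets the threshold grow, in units of $\sigma$, as fast as the data permit without harming the rate.

\subsection{Theoretical properties}

Let $F$ be the distribution function of $\epsilon$, and let $\|\cdot\|_{H^a}$ be the Sobolev norm of order $a\ge0$ on $\R$. For $g\in L^2[0,1]$, define
\[
\|g\|_{-a}=\sup\Big\{\int_0^1g\phi:\ \phi\in C_c^\infty(\R),\ \|\phi\|_{H^a}\le1\Big\}.
\]
Define $\|g\|_{-a,0}$ in the same way with $\phi\in C_c^\infty(0,1)$. With $r_0=\lceil r\rceil-1$, let $\mathcal C^r(L)$ consist of the functions whose derivatives of orders $0,\dots,r_0$ are bounded by $L$ and whose $r_0$th derivative is $(r-r_0)$-H\"older with constant $L$.

\begin{condition}
There are $f_0>0$ and $C_1<\infty$ such that $|F(x)-\tau-f_0x|\le C_1x^2$ for all $x$.
\end{condition}

\begin{condition}
$\beta_k^*\in\mathcal C^r(L)$ for $k=0,\dots,q$, where $r>0$ and $s=r+a>1/2$.
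\end{condition}

\begin{condition}
For a constant $C_2$ and all $\theta$,
\[
C_2^{-1}\Big(|\bg|^2+\sum_{k=0}^q\|\beta_k\|_{-a,0}^2\Big)\le\|\theta\|_P^2\le C_2\Big(|\bg|^2+\sum_{k=0}^q\|\beta_k\|_{-a}^2\Big).
\]
\end{condition}

\begin{condition}
For a constant $C_3$ and all $\theta\neq0$, $E\,m_\theta^4\le C_3\|\theta\|_P^4$ and $E\exp\{m_\theta^2/(C_3\|\theta\|^2)\}\le2$.
\end{condition}

\begin{condition}[for lower bounds only]
For all $x$, the Kullback--Leibler divergence between the laws of $\epsilon$ and $\epsilon+x$ is at most $C_4x^2$.
\end{condition}

Condition 1 holds if the error density is positive and Lipschitz near zero, as in \cite{LZM}. No error moments are needed.

Condition 3 is a link condition of the kind used in \cite{CJ}. The case $a=0$ is the population form of the eigenvalue condition in \cite{LZM}. If $E\int X^2<\infty$, then necessarily $a>1/2$ (Appendix I), so that Condition 2 allows every $r>0$.

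In Condition 4, the exponential bound is weaker than the boundedness of the covariates assumed in \cite{LZM}. The fourth moment bound is not assumed there. Conditions 3 and 4 hold, for instance, if $\bm z$ is bounded, independent of $X$ and has nonsingular covariance, and $X$ is white noise ($a=0$), Brownian motion ($a=1$), or a centered Gaussian Mat\'ern process of smoothness $a-1/2$. Condition 5 holds for shifted normal and Student errors, including Cauchy errors.

Let $\check{\bm z}$ be the residual of $\bm z$ after projection in $L^2(P)$ on the closure of $\{m_{(\bb,\bm 0)}\}$. The matrix $\bm\Omega=E\check{\bm z}\check{\bm z}^\top$ is positive definite by Condition 3. We call a sequence of estimators \emph{null-consistent} at $\bb^*$ if
\[
P\{\hat\beta_k(t)=0\text{ for all }t\in\N_k\text{ and all }k\}\to1 .
\]

\begin{theorem}\label{t1}
Assume Conditions 1--4. Take $\Lambda=1$, $\sigma=n^{-r/(2s+1)}$, the budget rule and $C_*$ sufficiently large. Then $\hat\bb$ is hierarchical, and the following hold.

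(1) $E\|\hat\bb-\bb^*\|_2^2=O(n^{-2r/(2s+1)})$ uniformly in $\theta^*$, and
\[
\sqrt n(\hat\bg-\bg^*)\to_dN\big(\bm 0,\ \tau(1-\tau)f_0^{-2}\bm\Omega^{-1}\big).
\]

(2) If $\bb^*$ is nested and each $\N_k$ has finitely many components, then $\hat\bb$ is null-consistent at $\bb^*$, and $|\{\hat\beta_k=0\}\setminus\N_k|\to0$ in probability for every $k$.
\end{theorem}

At $a=0$ this is the rate stated in \cite{LZM}. It is minimax for every $a$ under Condition 5 (Appendix IV). Part (2) covers the endpoints of null intervals and isolated zeros, and it places no restriction on how flat $\beta_k^*$ is near them. The next theorem shows that both assumptions of part (2) are needed.

\begin{theorem}\label{t2}
Assume Conditions 1--5, and let $\eta_n\to0$ be any positive sequence.

(1) There is a hierarchical sequence of estimators that, at every nested $\bb^*$, is null-consistent with loss $o_p\{(\log n/n)^{2r/(2s+1)}\}$. Conversely, if a sequence is null-consistent at every nested $\bb^*$, then at one of them its loss is not $O_p\{\eta_n(\log n/n)^{2r/(2s+1)}\}$.

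(2) Consider the hierarchical $\bb^*$ for which $\beta_0^*$ has exactly one zero and $\beta_1^*=\dots=\beta_q^*\equiv L$. If a hierarchical sequence is null-consistent at all of them, then at one of them its loss is not $O_p(\eta_n)$.
\end{theorem}

Thus, even when $a=0$, the conclusions in \cite{LZM} cannot hold for all H\"older coefficients.

We turn to uniform guarantees. For $\ell\ge0$, let $\N_k^\ell$ be the union of the components of $\N_k$ of length at least $\ell$, so that $\N_k^0=\N_k$. For a class $\mathcal B$ of coefficient functions, define
\[
\mathfrak R_n(\mathcal B,\ell,\alpha)=\inf_{\hat\bb}\ \sup_{\bb^*\in\mathcal B,\ \bg^*\in\R^q}E\|\hat\bb-\bb^*\|_2^2 .
\]
The infimum is over hierarchical estimators that satisfy, for all these parameters,
\begin{equation}\label{level}
P\{\hat\beta_k(t)=0\text{ for all }t\in\N_k^\ell\text{ and all }k\}\ge1-\alpha .
\end{equation}
Let $\mathcal B(K,\ell)$ consist of the $\bb^*$ satisfying Condition 2 for which each $\N_k^\ell$ has at most $K$ components and contains $\N_0^\ell$. For $\ell>0$ this inclusion follows from the hierarchy by continuity. The value $K=\infty$ imposes no restriction on the components.

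\begin{theorem}\label{t3}
Assume Conditions 1--5. There are $c_0>0$ and $n_0$ such that, whenever
\begin{equation}\label{range}
n\ge n_0,\qquad 2\le K\le\infty,\qquad 0<\alpha\le\frac1{20},\qquad \Lambda:=\log\frac{K\wedge n}{\alpha}\le c_0n,
\end{equation}
and $0\le\ell\le1/3$, we have
\begin{equation}\label{rate}
\mathfrak R_n(\mathcal B(K,\ell),\ell,\alpha)\asymp n^{-\frac{2r}{2s+1}}+\min\Big\{\Big(\frac\Lambda n\Big)^{\frac{2r}{2s+1}},\ \Big(\frac{\Lambda}{n\ell}\Big)^{\frac rs}\Big\}.
\end{equation}
The implied constants do not depend on $n,K,\ell$ or $\alpha$, and $1/0=\infty$. The upper bound is attained by $\hat\bb$ with the fixed rule, $C_*$ large, and $\sigma^2$ equal to the right side of (\ref{rate}).
\end{theorem}

Exact zeros are therefore free, in terms of rate, precisely when $\Lambda=O(1+\ell n^{1/(2s+1)})$. For null intervals of fixed length, the optimal rate is compatible with an error probability $\exp(-cn^{1/(2s+1)})$, and the power of $n$ cannot be raised. For $\ell=0$ and bounded $K$, the cost is the factor $\{\log(1/\alpha)\}^{2r/(2s+1)}$. In particular, the convergence in Theorem~\ref{t1}(2) cannot be made uniform.

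The lower bound in (\ref{rate}) does not use the hierarchy of the estimator, so on these classes the hierarchy costs nothing. To quantify its cost without nesting, fix $\mu,H>0$. Let $\mathcal B_\mu(K)$ consist of the $\bb^*$ satisfying Condition 2 for which each $\N_k$ has at most $K$ components and
\begin{equation}\label{margin}
\int_{\{|\beta_0^*|\le x\}}\sum_{k=1}^q\beta_k^*(t)^2\,dt\le Hx^\mu\qquad\text{for all }x>0 .
\end{equation}
This is a weighted margin condition in the spirit of \cite{MT}. It implies the hierarchy, and it limits how much interaction can lie where the main effect is weak. A simple zero of $\beta_0^*$ inside an active interaction region corresponds to $\mu=1$.

\begin{theorem}\label{t4}
Assume Conditions 1--5 and (\ref{range}). Put $\sigma=(\Lambda/n)^{r/(2s+1)}$ and $\mu_*=\max(1,1/r)$. Then, with constants that do not depend on $n,K$ or $\alpha$,
\[
\mathfrak R_n(\mathcal B_\mu(K),0,\alpha)\asymp
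\begin{cases}\sigma^{\min(\mu,2)},&\mu\le\mu_*,\\ \sigma^2,&\mu>\mu_*.\end{cases}
\]
If estimators are not required to be hierarchical, the order is $\sigma^2$ for every $\mu$.
\end{theorem}

For $r\ge1$, the risk jumps from $\sigma^2$ to $\sigma$ when $\mu$ decreases to $1$. A sign change of $\beta_0^*$ can be located only to within a distance of order $\sigma$. To cover it, $\hat\beta_0$ must vanish on a set of that size, and the hierarchy then erases the interactions on the same set.

\section{Discussion}

Accuracy, exact zeros and the hierarchy are compatible on null intervals, and Theorem~\ref{t3} gives the confidence that can be had at each length. The polynomial cost in Theorem~\ref{t4} comes entirely from one-point components of the null region of the main effect. Indeed, $\mathcal B_\mu(K)\subset\mathcal B(K,\ell)$ for every $\ell>0$, however small. This favors stating selection guarantees in interaction models for null intervals.

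The study is theoretical and has several limits. The tuning uses $r$, $a$, $L$ and a sufficiently large constant, and the estimates are piecewise polynomials that need not be continuous. The independence of errors and covariates in (\ref{model}) is used in the correction (\ref{ls}). We do not treat heteroscedastic errors, a growing $q$ or the range $r+a\le1/2$.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

The positive constants $c$ and $C$ may change from line to line. They depend only on $q,\tau,w$, the constants in the conditions, and $\mu,H$ where these occur. Final risk bounds also depend on $C_*$. In the upper bounds, $n$ is large and $1\le\Lambda\le c_0n$ with $c_0$ small, so that $u$ is as small as required.

\subsection*{I. Lemma 1 and remarks}

Let $P_M$ be the orthogonal projection in $L^2[0,1]$ on the functions that are polynomials of degree at most $d$ on each of the $M$ cells.

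\begin{lemma}\label{l1}
Let $M\ge1$ and $\beta\in\mathcal C^r(L)$.

(a) $\|\beta-P_M\beta\|_\infty+\|\beta-\Pi_M\beta\|_\infty\le CM^{-r}$. If $\beta$ vanishes on an interval of positive length, then $|\Pi_M\beta|\le CM^{-r}$ on every cell that meets this interval.

(b) Let $g$ be supported on nonoverlapping intervals of length at most $h$, and be orthogonal on each of them to the polynomials of degree at most $d$. Then $\|g\|_{-a}\le Ch^a\|g\|_2$. In particular, $\|\beta-P_M\beta\|_{-a}\le CM^{-s}$.

(c) For every $\theta=(\bb,\bg)$, $\|\Pi_M\bb\|_2\le CM^a\|\theta\|_P$. In particular, $\|\theta\|\le CM^a\|\theta\|_P$ on $\Theta_M$.
\end{lemma}

\begin{proof}
(a) Both operators act cell by cell, reproduce polynomials of degree $d$, and are bounded in the supremum norm uniformly in $M$. Taylor's theorem gives the first claim. On a null interval, all derivatives of $\beta$ up to order $r_0$ vanish. Hence $|\beta|\le CM^{-r}$ within distance $1/M$ of it, which gives the second claim.

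(b) Let $\|\phi\|_{H^a}\le1$. Write $\phi=\phi_1+\phi_2$, where $\phi_1$ contains the frequencies of modulus at most $1/h$. Then $\|\phi_2\|_2\le h^a$ and $\|\phi_1^{(d+1)}\|_2\le h^{a-d-1}$. Subtracting a Taylor polynomial of $\phi_1$ on each interval gives $|\int g\phi_1|\le Ch^{d+1}\|\phi_1^{(d+1)}\|_2\|g\|_2$. Adding $|\int g\phi_2|\le h^a\|g\|_2$ proves the bound.

(c) In the cellwise orthonormal Legendre basis, the coefficients of $\Pi_Mg$ are $\int g\phi_{ji}$. Here $\phi_{ji}(t)=M^{1/2}\phi_i(Mt-j)$, and each $\phi_i$ is $w$ times a fixed polynomial. For a unit vector $(x_{ji})$, the function $\phi=\sum x_{ji}\phi_{ji}$ lies in $C_c^\infty(0,1)$ and satisfies $\|\phi\|_2\le C$ and $\|\phi\|_{H^d}\le CM^d$. Thus $\|\phi\|_{H^a}\le\|\phi\|_2^{1-a/d}\|\phi\|_{H^d}^{a/d}\le CM^a$. It follows that $\|\Pi_Mg\|_2\le CM^a\|g\|_{-a,0}$, and Condition 3 completes the proof.
\end{proof}

\noindent\emph{Remarks.} By (c), the $M$th eigenvalue of $E(X\otimes X)$ is at least $cM^{-2a}$. A finite trace therefore forces $a>1/2$.

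A similar argument applies to Condition 3 of \cite{LZM}. B-splines $B_j$ of fixed degree on $M_n$ equal intervals are nonnegative, sum to one, and satisfy $\int B_j\le C/M_n$. Hence
\[
\sum_j\Big(\int XB_j\Big)^2\le\sum_j\int B_j\int X^2B_j\le\frac C{M_n}\int X^2 .
\]
If $\int X^2$ is bounded, the main effect block of the Gram matrix $n^{-1}\bm\Psi^\top\bm\Psi$ of spline scores has trace $O(M_n^{-1})$ and dimension at least $M_n$. The smallest eigenvalue of the Gram matrix is then $O(M_n^{-2})$. So the lower bound of order $M_n^{-1}$ assumed in \cite{LZM} can hold only for bounded $M_n$. (That condition is printed with $\bm\Psi\bm\Psi^\top$, which is singular as soon as $n$ exceeds the number of columns.)

\subsection*{II. Proof of Theorem 1}

We first prove two lemmas, for general $\Lambda$. Put $\delta=u^{s/(2s+1)}$ and $\zeta=(2s-1)/(8s+4)$. Since $s>1/2$,
\begin{equation}\label{orders}
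\zeta>0,\qquad\delta\le b,\qquad \delta^4\le b^2\delta^2=u^{1+2\zeta},\qquad M_1\le4n^{2/(2s+1)}=o(n),\qquad nu^{1+\zeta}\le C\Lambda .
\end{equation}
For the last bound, note that $nu\le3\Lambda$ if $\Lambda\ge\log n$, while $nu^{1+\zeta}\le C$ otherwise. Write $\Delta=m_{\bar\theta-\theta^*}(W)$ for a new draw $W$, and $\Delta_i$ for its value at $W_i$.

\begin{lemma}\label{l2}
There is an event $G_0$, determined by $\mathcal I_1\cup\mathcal I_2$ and of probability at least $1-3e^{-nu}$, on which
\[
\|\bar\theta-\theta^*\|_P\le C\delta,\qquad\|\bar\theta-\theta^*\|\le C,\qquad|\hat f-f_0|\le Cb\le f_0/2 .
\]
\end{lemma}

\begin{proof}
Let $Q(\theta)=E\{\rho_\tau(y-m_\theta(W))-\rho_\tau(\epsilon)\}$. We have $E\{\rho_\tau(\epsilon-x)-\rho_\tau(\epsilon)\}=\int_0^x(F-\tau)$, so Conditions 1 and 4 give
\[
\Big|Q(\theta)-\frac{f_0}2\|\theta-\theta^*\|_P^2\Big|\le C\|\theta-\theta^*\|_P^3 .
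\]
Let $\theta_0=(P_{M_0}\bb^*,\bg^*)$. By Lemma~\ref{l1}(b), $\|\theta_0-\theta^*\|_P\le C\delta$. Put $\mathcal T=\{\vartheta\in\Theta_{M_0}:\|\vartheta\|_P\le A\delta\}$, where we first take $A\ge1$ large and then $u$ small. On the boundary of $\mathcal T$,
\begin{equation}\label{curv}
Q(\theta_0+\vartheta)-Q(\theta_0)\ge f_0A^2\delta^2/4 .
\end{equation}
By Lemma~\ref{l1}(c), $\|\vartheta\|\le CAu^{r/(2s+1)}\le1$ on $\mathcal T$. For $\vartheta\in\mathcal T$ and $0\le x\le1$, Condition 4 therefore gives
\[
E\cosh(xm_\vartheta)\le1+x^2(Em_\vartheta^4)^{1/2}(Ee^{2|m_\vartheta|})^{1/2}\le\exp(Cx^2A^2\delta^2),
\]
with $C$ independent of $A$.

Let $U$ be the supremum over $\mathcal T$ of the absolute value of the centered sum of $\rho_\tau(y_i-m_{\theta_0+\vartheta}(W_i))-\rho_\tau(y_i-m_{\theta_0}(W_i))$, $i\in\mathcal I_1$. Each summand is a 1-Lipschitz function of $m_\vartheta(W_i)$ that vanishes at zero. Under a convex increasing function, symmetrization and contraction each cost a factor of 2 \cite[Lemma 6.3 and Theorem 4.12]{LT}. Passing to an $(A\delta/2)$-net of $\mathcal T$, of size at most $5^{\dim\Theta_{M_0}}$, costs another factor of 2. Hence
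\[
Ee^{xU/8}\le\exp(CM_0+Cnx^2A^2\delta^2),\qquad0\le x\le1 .
\]
Take $x=1/A$, and use $M_0\le2n\delta^2$ and $u\le\delta^2$. For $A$ large,
\[
P(U\ge n_1f_0A^2\delta^2/4)\le\exp\{-(cA-C)n\delta^2\}\le e^{-nu}.
\]
Outside this event, (\ref{curv}) and convexity place every minimizer $\bar\theta$ in $\theta_0+\mathcal T$. This proves the first two bounds.

Given such a $\bar\theta$, each indicator counted in $\hat f$ has mean $E\{F(\Delta+b)-F(\Delta)\}=f_0b+O(b^2+\delta^2)$. By Hoeffding's inequality, their average is within $C\sqrt u=Cb^2$ of this mean with probability at least $1-2e^{-nu}$. Dividing by $b$ gives the third bound.
\end{proof}

For a run $B$, define the local mean squared error $\V(B)=|B|^{-1}\int_B|\tilde\bb-\Pi_M\bb^*|^2$.

\begin{lemma}\label{l3}
There is an event $G\subset G_0$ with $P(G^c)\le4e^{-\Lambda}n^{-2}$ such that, for every $M$ and every run $B$,
\[
E\big[1_G\exp\{c\,nM^{-2a}|B|\,\V(B)\}\big]\le e^{M|B|+\Lambda}.
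\]
\end{lemma}

\begin{proof}
We use the following result of Oliveira \cite[Theorem 1.1]{Oli}. Suppose that all linear forms of a random vector in $\R^p$ have fourth moment at most $C_3$ times their squared second moment. If $N\ge C(p+x)$, with $C$ depending only on $C_3$, then with probability at least $1-e^{-x}$ the second moment matrix of $N$ independent copies dominates half of its expectation. By (\ref{orders}), the event
\[
G_1=\Big\{\frac1{n_3}\sum_{i\in\mathcal I_3}m_\vartheta(W_i)^2\ge\frac12\|\vartheta\|_P^2\text{ for all }\vartheta\in\Theta_{M_1}\Big\}
\]
thus has probability at least $1-e^{-nu}$. Let $G=G_0\cap G_1$. We now condition on the first two parts of the sample and assume that $G_0$ holds.

Put $\theta_1=(P_{M_1}\bb^*,\bg^*)$, so that $\|\theta_1-\theta^*\|_P\le C\delta^2$. Then $\tilde y_i=m_{\theta_1}(W_i)+R_i+\xi_i$, where
\[
\xi_i=\frac{F(\Delta_i)-1\{\epsilon_i\le\Delta_i\}}{\hat f},\qquad
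R_i=m_{\theta^*-\theta_1}(W_i)+\Delta_i-\frac{F(\Delta_i)-\tau}{\hat f}.
\]
The $R_i$ are independent functions of the covariates. Given the covariates, the $\xi_i$ are independent, centered and bounded by $2/f_0$.

By Condition 1 and Lemma~\ref{l2},
\[
|R_i|\le|m_{\theta^*-\theta_1}(W_i)|+C\min\{|\Delta_i|,\ b|\Delta_i|+\Delta_i^2\}.
\]
With Condition 4 and (\ref{orders}), this yields
\begin{equation}\label{R2}
ER_i^2\le Cu^{1+2\zeta},\qquad Ee^{cR_i^2}\le C .
\end{equation}
Apply H\"older's inequality with $p=(1+2\zeta)/(1+\zeta)$ and its conjugate $p'$. For a smaller $c$,
\[
Ee^{cR_i^2}-1\le cE(R_i^2e^{cR_i^2})\le c(ER_i^2)^{1/p}\{E(R_i^2e^{cp'R_i^2})\}^{1/p'}\le Cu^{1+\zeta}.
\]
Hence the vector $\bm R=(R_i)$ satisfies $Ee^{c|\bm R|^2}\le e^{C\Lambda}$.

On $G_1$, the least squares fit in $\Theta_{M_1}$ to any $\bm x\in\R^{n_3}$ is unique, is linear in $\bm x$, and has $\|\cdot\|_P$ norm at most $(2/n_3)^{1/2}|\bm x|$. Apply $\Pi_M$ to its functional part and restrict the result to $B$. By Lemma~\ref{l1}(c), this defines a linear map of norm at most $CM^an^{-1/2}$, and its rank is at most $CM|B|$. Let $\bm S$ be the projection on the orthogonal complement of its kernel. Then $\bm S$ depends only on the covariates. Applying Lemma~\ref{l1}(c) also to $\theta_1-\theta^*$, we get
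\[
nM^{-2a}|B|\,\V(B)\le C\big(|\bm S\bm\xi|^2+|\bm R|^2+n\delta^4\big).
\]
Given the covariates, Hoeffding's inequality gives $E\exp\{c(\bm x^\top\bm\xi)^2\}\le2$ for $|\bm x|\le1$. A $1/2$-net of the unit ball in the range of $\bm S$ then gives $E\exp(c|\bm S\bm\xi|^2)\le e^{CM|B|}$, with a smaller $c$. Integrating over the covariates and using (\ref{orders}) proves the lemma with right side $e^{C(M|B|+\Lambda)}$. Jensen's inequality removes the factor $C$ at the cost of reducing $c$.
\end{proof}

We record the consequences that will be used. By Markov's inequality, for $x\ge0$,
\begin{equation}\label{tail}
P\Big(G\cap\Big\{\V(B)>\frac{CM^{2a}}n\Big(M+\frac{\Lambda+x}{|B|}\Big)\Big\}\Big)\le e^{-x}.
\end{equation}
By Lemma~\ref{l1}(a) and the equivalence of norms on polynomials,
\begin{equation}\label{point}
|\tilde\bb(t)-\bb^*(t)|^2\le C\{\V(B)+\sigma^2\}\qquad\text{for every cell $B$ and every }t\in B .
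\end{equation}
Suppose that $M^{2a+1}\Lambda/n\le C\sigma^2$. Lemma~\ref{l3}, (\ref{point}) and Jensen's inequality with power $1/\Lambda$ give $E[1_G\exp\{c|\tilde\bb(t)-\bb^*(t)|^2/\sigma^2\}]\le C$. If $|\tilde\beta_k(t)|\le x$, then $\{\tilde\beta_k(t)-\beta_k^*(t)\}^2\ge\beta_k^*(t)^2/2-x^2$. So in this case
\begin{equation}\label{kill}
P(G\cap\{|\tilde\beta_k(t)|\le x\})\le C\exp\{-c\beta_k^*(t)^2/x^2\},\qquad x\ge\sigma .
\end{equation}
For fixed $\bb^*$ and $\sigma\le x\to0$, dominated convergence then gives
\begin{equation}\label{small}
E\Big[1_G\int_{\{v_k\le x\}}\beta_k^{*2}\Big]\le Cx^2\int_0^1\frac{\beta_k^{*2}}{x^2}\,e^{-c\beta_k^{*2}/x^2}=o(x^2).
\end{equation}

Finally, a finite family of intervals has a subfamily with the same union that covers no point more than twice. The integral of $\tilde\beta_k^2$ over the union of runs in (\ref{mask}) is therefore at most $2\lambda^2$. Both rules ensure $\mathcal E(\lambda')\le(q+1)\lambda^2$. Hence the loss is at most $C(\|\tilde\bb-\bb^*\|_2^2+\lambda^2+n^{-2})$, and by truncation it is also at most $C$. Integrating (\ref{tail}) for $B=[0,1]$ yields
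\begin{equation}\label{risk}
E\|\hat\bb-\bb^*\|_2^2\le C\big\{M^{2a}(M+\Lambda)/n+\sigma^2+\lambda^2+n^{-2}\big\}.
\end{equation}

\medskip\noindent\emph{Proof of Theorem 1 (1).}
Here $\Lambda=1$ and $M^{2a+1}/n\le C\sigma^2$, so (\ref{risk}) gives the rate.

For $\bg$, consider one rotation and work on $G$. Let $\bm Z$ and $\check{\bm Z}$ have rows $\bm z_i^\top$ and $\check{\bm z}_i^\top$, $i\in\mathcal I_3$. Let $\bm P$ be the projection in $\R^{n_3}$ on the functional regressors of $\Theta_{M_1}$, and put $\hat{\bm Z}=(\bm I-\bm P)\bm Z$. Then
\[
\bg^\dagger-\bg^*=(\hat{\bm Z}^\top\hat{\bm Z})^{-1}\hat{\bm Z}^\top(\bm R+\bm\xi),\qquad
\hat{\bm Z}-\check{\bm Z}=(\bm I-\bm P)(\bm Z-\check{\bm Z})-\bm P\check{\bm Z}.
\]
Since $M_1\to\infty$, the $L^2(P)$ distance from each $z_k-\check z_k$ to the span of the functional regressors tends to zero. By Markov's inequality, $(\bm I-\bm P)(\bm Z-\check{\bm Z})$ has norm $o_p(\sqrt n)$.

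Let $(e_j)$ be an $L^2(P)$-orthonormal basis of this span. On $G_1$, the $k$th column of $\bm P\check{\bm Z}$ has squared norm at most $2n_3^{-1}\sum_j\{\sum_ie_j(W_i)\check z_{ik}\}^2$. We have $Ee_j\check z_k=0$ and $Ee_j^4\le C_3$. Also $E\check z_k^4<\infty$, by Condition 4 and Fatou's lemma. The last sum thus has mean $O(M_1)=o(n)$. It follows that $\hat{\bm Z}-\check{\bm Z}$ has norm $o_p(\sqrt n)$, and that $\hat{\bm Z}^\top\hat{\bm Z}/n_3\to_p\bm\Omega$.

By (\ref{R2}), $|\bm R|=o_p(1)$, so $\hat{\bm Z}^\top\bm R=o_p(\sqrt n)$. Taking conditional variances shows that $(\hat{\bm Z}-\check{\bm Z})^\top\bm\xi=o_p(\sqrt n)$. Let $\xi_i^0=(\tau-1\{\epsilon_i\le0\})/f_0$. The differences $\xi_i-\xi_i^0$ are conditionally independent and centered, with variance at most $C(b^2+|\Delta_i|)$. Since $E\{|\check{\bm z}|^2(b^2+|\Delta|)\}\le C(b^2+\delta)$ on $G_0$, we get $\check{\bm Z}^\top(\bm\xi-\bm\xi^0)=o_p(\sqrt n)$. Averaging over the rotations gives
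\[
\sqrt n(\hat\bg-\bg^*)=\bm\Omega^{-1}n^{-1/2}\sum_{i=1}^n\check{\bm z}_i\xi_i^0+o_p(1),
\]
and the central limit theorem applies.

\medskip\noindent\emph{Proof of Theorem 1 (2).}
We first show that $\hat\jmath\to\infty$ in probability. For a fixed $j\ge1$,
\[
\mathcal E(j\sigma)\le2\|\tilde\bb-\bb^*\|_2^2+2\sum_k\int_{\{v_k\le j\sigma\}}\beta_k^{*2}.
\]
By (\ref{tail}) with $x=M$, the first term is at most $C\sigma^2$ with probability tending to one, where $C$ does not depend on $j$. The second term is $o_p(\sigma^2)$ by (\ref{small}). If $C_*^2>C$, then $P(\hat\jmath\ge j)\to1$.

It suffices to treat each of the finitely many components of each $\N_k$. By nesting, all coefficients that enter $v_k$ vanish on such a component. Suppose that it has positive length, and let $B$ be the run of cells that meet it. By Lemma~\ref{l1}(a) and (\ref{tail}) with $x=M|B|\to\infty$, we have $\int_Bv_k^2\le C\sigma^2|B|$ with probability tending to one. For $C_*$ large, this implies $B\subset\Z_k$. If the component is a point $t$, then $v_k(t)=O_p(\sigma)$ by (\ref{tail}) and (\ref{point}), so $P\{v_k(t)\le\hat\jmath\sigma\}\to1$. This proves null-consistency.

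For every $x>0$,
\[
|\{\hat\beta_k=0\}\setminus\N_k|\le|\{0<|\beta_k^*|\le x\}|+x^{-2}\|\hat\beta_k-\beta_k^*\|_2^2 .
\]
Letting $n\to\infty$ and then $x\to0$ proves the last claim. \qed

\subsection*{III. Proof of Theorem 2}

In all lower bounds we take $\bg^*=\bm0$ and, unless stated otherwise, $\beta_k^*\equiv0$ for $k\ge1$. We write $\hat\N=\{\hat\beta_0=0\}$, and $\mathbb P$ for the joint law of a random parameter and the data. By Conditions 3 and 5, changing $\beta_0^*$ by a function $D$ changes the law of the sample by a Kullback--Leibler divergence of at most $Cn\|D\|_{-a}^2$.

\begin{lemma}\label{l4}
Let $\omega_j\sim{\rm Bernoulli}(1/2)$ and $T_j\sim\nu_j$ for $j=1,\dots,J$, and let $g$ be a possibly random function, all independent. Let $\beta_0^*=g-\sum_j\omega_jD_{j,T_j}$ for given functions $D_{j,t}$. There is $c_1>0$ with the following property. If $0<\alpha\le1/20$,
\[
\sup_{j,t}n\|D_{j,t}\|_{-a}^2\le c_1\log\frac J{2\alpha},\qquad\text{and}\qquad
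\mathbb P(\omega_j=1\text{ and }T_j\notin\hat\N\text{ for some }j)\le\alpha,
\]
then $Y=J^{-1}\sum_j(1-\omega_j)\nu_j(\hat\N)$ satisfies $\mathbb EY\ge1/5$.
\end{lemma}

\begin{proof}
Let $A_j$ be the event that $T_j\notin\hat\N$ while $T_i\in\hat\N$ for every $i\ne j$ with $\omega_i=1$. Put $p_j=\mathbb P(A_j\mid\omega_j=0)$ and $p_j'=\mathbb P(A_j\mid\omega_j=1)$, and let $p$ and $p'$ be their averages over $j$. The events $A_j\cap\{\omega_j=1\}$ are disjoint, and each lies in the event whose probability is assumed to be at most $\alpha$. Hence $p'\le2\alpha/J$.

The event $A_j$ is determined by the data, $(T_i)$ and $(\omega_i)_{i\ne j}$. For $c_1$ small, the divergence between the laws of these variables under $\omega_j=0$ and under $\omega_j=1$ is at most $\frac16\log\{J/(2\alpha)\}$. Data processing and convexity of the divergence give
\[
p\log(1/p')-\log2\le\tfrac16\log\{J/(2\alpha)\}.
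\]
Thus $p\le1/6+\log2/\log10<1/2$. Moreover, $\mathbb P(\omega_j=0,\,T_j\notin\hat\N)\le p_j/2+\alpha$. Given $\omega_j=0$, the point $T_j$ is independent of the data. Therefore
\[
\mathbb EY=\frac1J\sum_j\mathbb P(\omega_j=0,\,T_j\in\hat\N)\ge\frac12-\frac14-\frac1{20}=\frac15 .\qedhere
\]
\end{proof}

Fix a nonzero $\psi\in C_c^\infty(0,1)$ that is orthogonal to the polynomials of degree at most $d$. In what follows $\kappa$ is a sufficiently small constant. If $\varphi$ is a fixed compactly supported function of H\"older smoothness $r$, then any sum of disjointly supported functions $\kappa h_j^r\varphi((\cdot-t_j)/h_j)$ with $h_j\le1$ lies in $\mathcal C^r(C\kappa)$. This verifies Condition 2 for the bump constructions below. To obtain a single bad parameter, we combine infinitely many scales, as in classical slow-rate arguments \cite{Dev}. Choose increasing integers $n_i\ge3$ with $\eta_{n_i}\le4^{-i}$ and $h_i:=(\log n_i/n_i)^{1/(2s+1)}\le4^{-i}$.

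\medskip\noindent\emph{Proof of Theorem 2 (1).}
For the upper bound, compute the sets $\{v_k\le\lambda\}$ with $\Lambda=2\log n$ and $\sigma=(\Lambda/n)^{r/(2s+1)}$. Use them in place of the $\Z_k$, and apply them to the $\tilde\bb$ of Theorem~\ref{t1}. The resulting estimator is hierarchical. It is null-consistent by (\ref{point}), (\ref{tail}) with $x=\Lambda$, and a union bound over the $M\le n$ cells. Its loss on these sets is $o_p(\sigma^2)$ by (\ref{small}), and its loss elsewhere is $O_p(n^{-2r/(2s+1)})=o_p(\sigma^2)$.

For the lower bound, place $J_i=\lfloor2^{-i}/h_i\rfloor\ge h_i^{-1/2}/2$ disjoint translates of $\kappa h_i^r\psi(\cdot/h_i)$ in $(2^{-i},2^{1-i})$, for every $i\ge1$. Delete each bump independently with probability $1/2$, and let $\beta_0^*$ be the sum of those that remain. This prior does not depend on $n$, and every realization is nested. By null-consistency and dominated convergence, $\mathbb P(\N_0\not\subset\hat\N)\le1/20$ for large $n$.

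Apply Lemma~\ref{l4} at $n=n_i$ to the bumps of level $i$, with the other levels absorbed in $g$. Here $D_{j,t}$ is the $j$th bump, and $\nu_j$ has density proportional to its square. By Lemma~\ref{l1}(b),
\[
n_i\|D_{j,t}\|_{-a}^2\le C\kappa^2\log n_i\le c_1\log(10J_i).
\]
Since $Y\le1$, the lemma gives $\mathbb P(Y\ge1/10)\ge1/10$ for large $i$. The loss is at least
\[
cJ_ih_i^{2r+1}Y\ge c\,2^{-i}h_i^{2r}Y\ge c\,2^i\eta_{n_i}h_i^{2r}Y .
\]
If the loss were $O_p\{\eta_n(\log n/n)^{2r/(2s+1)}\}$ at every realization, dominated convergence would force $\mathbb P(Y\ge1/10)\to0$. This is a contradiction.

\medskip\noindent\emph{Proof of Theorem 2 (2).}
For each closed dyadic interval $I$ of length $2^{-i}$, choose a nonnegative $\chi_I\in\mathcal C^r(L2^{-i}/n_i)$ whose zero set is exactly $I$. Let $T$ be uniform on $[0,1]$, and let $I_i$ be the almost surely unique such interval that contains $T$. Put $\beta_0^*=\sum_{i\ge1}\chi_{I_i}$. Then $\beta_0^*\in\mathcal C^r(L)$ and $\N_0=\{T\}$.

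At $n=n_i$, stop this sum after $i$ terms. This changes $\beta_0^*$ by at most $L/n_i$. By Pinsker's inequality, it changes the joint law of $T$ and the data by $O(n_i^{-1/2})$ in total variation. In the stopped model, given $I_i$, the point $T$ is uniform on $I_i$ and independent of the data. Hence, in the original model,
\[
\mathbb P(T\in\hat\N,\ |\hat\N|\le2^{-i-1})\le1/2+o(1).
\]
Null-consistency gives $\mathbb P(T\in\hat\N)\to1$. The hierarchy makes the loss at least $L^2|\hat\N|$. So the loss exceeds $L^22^{i-1}\eta_{n_i}$ with probability at least $1/2-o(1)$. As in part (1), it cannot be $O_p(\eta_n)$ at every realization. \qed

\subsection*{IV. Proof of Theorem 3}

\emph{Upper bound.}
Let $\sigma^2$ be the right side of (\ref{rate}), so that $M\asymp\sigma^{-1/r}$. Then $M^{2s+1}\le Cn$. Depending on which term attains the minimum, we also have $M^{2s+1}\le Cn/\Lambda$ or $M^{2s}\le Cn\ell/\Lambda$. In either case,
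\begin{equation}\label{balance}
\frac{M^{2a}}n\Big(M+\frac{\Lambda}{\ell\vee M^{-1}}\Big)\le C\sigma^2 .
\end{equation}
By (\ref{risk}), the risk is at most $C\sigma^2$.

To verify (\ref{level}), attach to each component of each $\N_k^\ell$ the run of cells that meet it. Each of these runs has length at least $\ell\vee M^{-1}$. Since $M^2\le n$, there are at most $(q+1)(K\wedge n)$ distinct ones. Apply (\ref{tail}) with $x=\Lambda+\log(2q+2)$, together with (\ref{balance}). With probability at least $1-\alpha/2-P(G^c)\ge1-\alpha$, all these runs satisfy $\V(B)\le C\sigma^2$.

Work on this event, with $C_*$ large. All coefficients that enter $v_k$ vanish on $\N_k^\ell$. For a component of positive length, Lemma~\ref{l1}(a) gives $\int_Bv_k^2\le\lambda^2|B|$. For a one-point component $t$, (\ref{point}) gives $v_k(t)\le\lambda$. Thus $\N_k^\ell\subset\Z_k$ for all $k$.

\medskip\noindent\emph{Lower bound: the first term.}
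Let $h=1/\lceil n^{1/(2s+1)}\rceil$ and
\[
\beta_0^*(t)=L/2+\kappa h^r\sum_{0\le j<1/h}\omega_j\psi(t/h-j),\qquad\omega_j\in\{0,1\}.
\]
These functions have no zeros. Neighbors in this cube have squared distance of order $h^{2r+1}$, and by Lemma~\ref{l1}(b) their divergence is at most $C\kappa^2$. Assouad's lemma \cite[Theorem 2.12]{Tsy} gives a maximal risk of at least $ch^{2r}$ for every estimator.

If $\ell\ge\Lambda n^{-1/(2s+1)}$, the first term of (\ref{rate}) dominates the second, and the proof is complete. We assume from now on that $\ell<\Lambda n^{-1/(2s+1)}$, and put $h_0=(\Lambda/n)^{1/(2s+1)}$.

\medskip\noindent\emph{Moment correction.}
Let $\varphi_0$ be a bounded function supported in $[-1,1]$. Choose $\psi_0,\dots,\psi_d\in C_c^\infty(1,2)$ with $\int t^i\psi_j(t)dt=1\{i=j\}$ for $0\le i,j\le d$, and define
\begin{equation}\label{correct}
\varphi=\varphi_0-\sum_{j=0}^d\Big(\int t^j\varphi_0(t)dt\Big)S^{-j-1}\psi_j(\cdot/S).
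\end{equation}
For a large constant $S>1$, the function $\varphi$ equals $\varphi_0$ on $[-1,1]$, is bounded by $1/4$ in absolute value elsewhere, and is supported in $[-2S,2S]$. It is orthogonal to the polynomials of degree at most $d$.

\medskip\noindent\emph{Choice of blocks.}
There is an integer $J\ge1$ such that
\begin{equation}\label{J}
2J\le K,\qquad J\max(\ell,2Sh_0)\le1/3,\qquad\log\{J/(2\alpha)\}\ge c\Lambda .
\end{equation}
If $\log(1/\alpha)\ge\Lambda/2$, then $J=1$ works for $c_0$ small. Otherwise $\Lambda<2\log(K\wedge n)$, and hence $\ell\vee h_0\le2n^{-1/(2s+1)}\log n$. In that case $J=\lceil(K\wedge n)^{1/(4s+2)}/2\rceil$ works for $n\ge n_0$. Divide $[0,1]$ into $J$ equal blocks. Each $\nu_j$ below is supported on the middle third of block $j$, and (\ref{J}) keeps $D_{j,t}$ inside that block.

\medskip\noindent\emph{Lower bound: the case $\ell\le h_0$.}
Take a smooth $\varphi_0$ that equals one exactly on $[-1/2,1/2]$, and define $\varphi$ by (\ref{correct}). Let $\nu_j$ be uniform, and put
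\begin{equation}\label{dip}
A=\kappa h_0^r,\qquad g\equiv A,\qquad D_{j,t}=A\varphi((\cdot-t)/h_0).
\end{equation}
The null region of $\beta_0^*$ consists of the intervals of length $h_0\ge\ell$ centered at those $T_j$ with $\omega_j=1$. So $\bb^*\in\mathcal B(K,\ell)$, and (\ref{level}) supplies the probability bound in Lemma~\ref{l4}. By Lemma~\ref{l1}(b), $n\|D_{j,t}\|_{-a}^2\le C\kappa^2nh_0^{2s+1}=C\kappa^2\Lambda$. In view of (\ref{J}), Lemma~\ref{l4} applies. On blocks with $\omega_j=0$ we have $\beta_0^*=A$, so the loss is at least $A^2Y/3$. The maximal risk is therefore at least $c(\Lambda/n)^{2r/(2s+1)}$.

\medskip\noindent\emph{Lower bound: the case $\ell>h_0$.}
Let $h=\frac14\{\Lambda/(n\ell)\}^{1/(2s)}$, so that $h\le\ell/4$. Put $A=\kappa h^r$ and $g(t)=A\sum_{i\ge0}\psi(t/h-i)$. Let $\nu_j$ have density proportional to $g^2$. Let $D_{j,t}$ be the sum of the bumps of $g$ whose intervals $[ih,(i+1)h]$ meet $[t-\ell/2,t+\ell/2]$.

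If $\omega_j=1$, then $T_j\in\N_0^\ell$. Conversely, a null interval of length at least $\ell$ contains a whole interval $[ih,(i+1)h]$, whose bump must have been deleted. The deleted bumps in a block are consecutive, so $\N_0^\ell$ has at most $J$ components. Thus $\bb^*\in\mathcal B(K,\ell)$. By Lemma~\ref{l1}(b), $n\|D_{j,t}\|_{-a}^2\le C\kappa^2nh^{2s}\ell\le C\kappa^2\Lambda$, and Lemma~\ref{l4} applies again.

Each middle third has length $1/(3J)\ge4h$, so the integral of $g^2$ over it is at least $cA^2/J$. The loss is thus at least $cA^2Y$, and the maximal risk is at least $c\{\Lambda/(n\ell)\}^{r/s}$. Together with the preceding bounds, this proves (\ref{rate}). \qed

\subsection*{V. Proof of Theorem 4}

For $\ell=0$, the right side of (\ref{rate}) is of order $\sigma^2$, and (\ref{balance}) holds with the present $\sigma$. The parameters used in Appendix IV have no interactions, so they lie in $\mathcal B_\mu(K)$. This gives the lower bound $c\sigma^2$ for every $\mu$, with or without the hierarchy. If the hierarchy is not required, replace $v_0$ by $|\tilde\beta_0|$. The upper bound in Appendix IV then needs no nesting and gives $C\sigma^2$. It remains to treat hierarchical estimators.

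\medskip\noindent\emph{The case $\mu>\mu_*$.}
Suppose that $\beta_0^*(t_0)=0$ and $\beta_k^*(t_0)\ne0$ for some $k$. Since $|\beta_0^*(t)|\le L|t-t_0|^{1/\mu_*}$, the left side of (\ref{margin}) is at least a positive multiple of $x^{\mu_*}$ for small $x$. This contradicts $\mu>\mu_*$. Hence $\mathcal B_\mu(K)\subset\mathcal B(K,0)$, and Theorem~\ref{t3} gives the upper bound.

\medskip\noindent\emph{Upper bound for $\mu\le\mu_*$.}
Use the fixed rule, and add the set $\{|\tilde\beta_0|\le\lambda\}$ to every $\Z_k$. The estimator remains hierarchical. All coefficients vanish on the components of $\N_0$ of positive length, so the proof of (\ref{level}) changes only at one-point components of $\N_0$. By (\ref{point}), these lie in the added set.

By (\ref{kill}), the added expected loss on $G$ is at most $C\int|\bb^*|^2\exp(-c\beta_0^{*2}/\lambda^2)$. The main effect contributes at most $C\lambda^2$. For the interactions, split the integral over the sets $\{(j-1)\lambda\le|\beta_0^*|<j\lambda\}$ and use (\ref{margin}). Their contribution is at most
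\[
C\sum_{j\ge1}e^{-c(j-1)^2}H(j\lambda)^\mu\le C\lambda^\mu .
\]
The event $G^c$ contributes $O(n^{-2})$. The total risk is thus at most $C\sigma^{\min(\mu,2)}$.

\medskip\noindent\emph{Lower bound for $\mu\le\mu_*$.}
If $r\le1$, take $\varphi_0(t)=(1-|t|^r)_+$. If $r>1$, take a smooth $\varphi_0$ supported in $[-1,1]$ that equals one at exactly two points, one of them $0$, and has nonzero slope at both. In either case the corrected function (\ref{correct}) has H\"older smoothness $r$, satisfies $\varphi(0)=1$, and has
\[
|\{t:|1-\varphi(t)|\le x\}|\le Cx^{\mu_*},\qquad 0<x\le1/2 .
\]
Use the construction (\ref{dip}) with this $\varphi$ and with $J$ as in (\ref{J}). Set $\beta_1^*\equiv\kappa'A^{\mu/2}$ for a small constant $\kappa'$.

The main effect has at most $2J\le K$ zeros, and they include every $T_j$ with $\omega_j=1$. Since $Jh_0\le1$ and $\mu\le\mu_*$, for all $x>0$,
\[
|\{|\beta_0^*|\le x\}|\le C\min\{1,(x/A)^{\mu_*}\}\le C(x/A)^\mu .
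\]
Hence (\ref{margin}) holds for $\kappa'$ small, and $\bb^*\in\mathcal B_\mu(K)$. As before, $n\|D_{j,t}\|_{-a}^2\le C\kappa^2\Lambda$, so Lemma~\ref{l4} gives $\mathbb E|\hat\N|\ge\mathbb EY/3\ge1/15$. A hierarchical estimator has $\hat\beta_1=0$ almost everywhere on $\hat\N$. Its maximal risk is therefore at least $\kappa'^2A^\mu/15\ge c\sigma^\mu$. Combined with the lower bound $c\sigma^2$, this proves the theorem. \qed

\end{document}
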